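# Inertia, Almost Best Replies, and the Recurrence of Nash Equilibrium in Two-Player Population Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the simple best-reply rule of Blume [1994]. In each period every agent, independently of the others, either keeps her strategy or adopts an ε-best reply to the current distribution of play. Each ε-best reply has positive probability. In every finite two-player game with large enough populations, play returns infinitely often to a Nash equilibrium, up to rounding, almost surely and from any initial state. No sampling, memory or mistakes are needed. Every recurrent class contains, up to rounding, an equilibrium component of positive index. For small ε this gives global convergence to a unique strict equilibrium, and to minimal curb sets when the equilibrium set is connected or one player has at most three strategies. Convergence to minimal curb sets fails on an open set of two-player games. On an open set of three-player games there are initial states from which no equilibrium strategy is ever played.

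## 1 Introduction

This paper asks whether agents who do nothing but respond to current play will find a Nash equilibrium. The standard answer requires a condition on the game. Young [1993] obtains convergence of adaptive play in weakly acyclic games, and Kandori and Rob [1995] analyze best replies with inertia in coordination and supermodular games. Outside such classes best replies may cycle (Shapley [1964]). The continuous-time best-reply dynamic can even eliminate, from almost every initial condition, all strategies used in the unique equilibrium (Viossat [2014]).

One response is to replace equilibria with sets. A product set of strategies is *curb* if it contains all best replies to the mixtures it supports (Basu and Weibull [1991]). Hurkens [1995], Blume [1994] and Young [1998] give learning dynamics that converge to minimal curb sets, and every such set supports an equilibrium. In these dynamics an agent's belief can be far from the actual distribution of play, because she draws a sample or attends only to the support of what she sees.

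Blume [1994, Section 3.1] asks whether such beliefs are needed. Under his *simple best-reply rule* an agent is either inactive or adopts an almost best reply to the true current distribution. He proves that this rule converges to minimal curb sets in two-player games with at most three strategies for each player, and he leaves larger games open. He also raises the broader problem of describing the recurrent classes of a dynamic in terms of the game.

I show that minimal curb sets do not in general describe the long run of the simple rule. With two players, however, the rule always finds an equilibrium. Let payoffs lie in $[0,1]$ and let the population in role $p$ have at least $\#(S_p)/\epsilon$ members, where $\#(S_p)$ is its number of strategies. Then *in every two-player game, every recurrent class of the ε-best-reply rule contains a Nash equilibrium, rounded to whole numbers of agents* (Proposition 2). Behind this is an exact statement about games. From any mixed profile of a bimatrix game one can reach a Nash equilibrium in finitely many steps, in each of which probability moves only toward current best replies (Proposition 1). Both results hold for any number of players, provided they can be divided into two sides so that all interaction is across sides.

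The equilibria reached always include a component of positive index (Proposition 4). This yields convergence theorems for two-player games of any size, for small ε and large populations (Proposition 5). For example, if the game has a unique equilibrium and it is strict, play is absorbed there almost surely, whatever best-reply cycles the game has.

Two examples, each robust to payoff perturbations, mark the limits. In a three-player game with a unique and strict equilibrium, the equilibrium strategies may never be used (Proposition 6). In a two-player game, the stochastically stable states may avoid all strategies of the only minimal curb set (Proposition 7). The second example answers Blume's question in the negative.

The closest earlier study of whether best-replying populations reach mixed equilibria is Oechssler [1997]. For a related process he gives conditions for symmetric games, and he finds that even a unique equilibrium may be missed. Procedures that reach equilibrium in general classes of games are given by Foster and Young [2006], Hart and Mas-Colell [2006], and Block, Fudenberg and Levine [2019]. Yongacoglu, Arslan, Pavel and Yüksel [2024] prove that every game has a *satisficing path* to equilibrium from every profile. All of these let a dissatisfied player try strategies that are far from best replies. Here no agent ever does so, but an agent who is already best replying may switch to another best reply. Johnston, Savery, Scott and Tarbush [2026] study best replies with inertia and one agent in each role. Their results concern most generic games with a pure equilibrium and at least three players. I know of no earlier result that obtains equilibrium in all two-player games from almost best replies to current play and inertia alone.

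The proof builds on two old ideas. Agents who have not yet revised act like the prior in the tracing procedure of Harsanyi and Selten [1988]. And simultaneous best replies by two players split into two interleaved sequences, as is familiar from Cournot adjustment (Dana and Montrucchio [1986]). A population cannot simply follow the tracing path: the path may require more weight on the prior, and agents cannot return to strategies that are not best replies. The new step is to let one of the two sequences stand still at a point of the tracing procedure while the other explores. The set it can explore is star-shaped, and a fixed point argument on that set produces a point with less weight on the prior.

Section 2 presents the model. Section 3 proves that equilibrium is reached. Section 4 asks which equilibria are reached and derives the convergence results. Section 5 contains the examples, and Section 6 concludes.

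## 2 The Setup

Let $G$ be a finite game with player set $P$, disjoint pure strategy sets $S_p$, and payoffs $u_p$ in $[0,1]$. Write $\Delta(H)$ for the set of distributions on $H$, $\delta_i$ for the point mass at $i$, and $\Sigma=\times_p\Delta(S_p)$. Let $B$ be the mixed best-reply correspondence on $\Sigma$. A pure strategy is an *ε-best reply* if its payoff is within ε of the maximum.

A product $Q=\times_pQ_p$ of nonempty sets of pure strategies is *curb* if each $Q_p$ contains all of $p$'s pure best replies to profiles supported on $Q$. A *curb strategy* is one that belongs to a minimal curb set.

Role $p$ is filled by a population of $N_p$ agents. A *state* $\omega$ assigns a pure strategy to each agent, and $\sigma(\omega)\in\Sigma$ is the resulting profile of frequencies.

Under the **ε-best-reply rule** each agent is active in each period with probability $\mu\in(0,1)$. An inactive agent keeps her strategy. An active agent adopts a pure ε-best reply to $\sigma(\omega)$, each with positive probability. All draws are independent and their probabilities are time invariant. This defines a finite Markov chain. Almost surely it enters one of its recurrent classes and then visits each state of that class infinitely often.

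A state $\omega$ *rounds* a profile $\sigma$ if $|\sigma(\omega)_i-\sigma_i|<1/N_p$ for all $p$ and all $i\in S_p$. Such a state uses only strategies in the support of $\sigma$. The requirement on population sizes will be

$$\sum_{q\ne p}\frac{\#(S_q)}{N_q}\le\epsilon\qquad\text{for all }p\in P. \tag{1}$$

Suppose (1) holds and $\omega$ rounds $\sigma$. The two product distributions faced by player $p$ are then within ε in the $\ell_1$ norm, and payoff differences lie in $[-1,1]$. Hence *every best reply to $\sigma$ is an ε-best reply at $\omega$*. In particular, at a state that rounds a Nash equilibrium, every agent uses an ε-best reply.

Call $G$ *two-sided* if $P$ can be partitioned into nonempty sets $P_1$ and $P_2$ so that each player's payoff depends only on her own strategy and on the strategies of the other side. Every two-player game is two-sided. So are the agent form of a finite two-player Bayesian game and every game on a bipartite network.

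In a two-sided game let $R=\bigcup_{p\in P_1}S_p$ and $C=\bigcup_{p\in P_2}S_p$. Write $\Sigma=X\times Y$, with $X\subset\mathbb R^R$ and $Y\subset\mathbb R^C$. Let $I(y)\subseteq R$ collect the pure best replies to $y$ of all players on the first side, and define $J(x)\subseteq C$ likewise. The reader may think of $R$ and $C$ as the rows and columns of a bimatrix game. By continuity of payoffs,

$$\{y: I\subseteq I(y)\}\ \text{ and }\ \{x:J\subseteq J(x)\}\ \text{ are closed for all } I\subseteq R,\ J\subseteq C. \tag{2}$$

## 3 Dynamics

Throughout this section $G$ is two-sided. I first work with exact best replies and arbitrary population shares, and then return to finite populations.

Write $(x,y)\to(x',y')$ if

$$x'_i\le x_i\ \ \forall i\notin I(y)\qquad\text{and}\qquad y'_j\le y_j\ \ \forall j\notin J(x).$$

Thus only best replies can gain weight. A finite sequence of such steps is a *path*, and its last profile is *reachable* from its first.

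Fix an initial profile $(a,b)$. For $t\in[0,1]$ define

$$F_t(x,y):=t(a,b)+(1-t)B(x,y),$$

and call a fixed point of $F_t$ a *$t$-equilibrium*. Equivalently, $(x,y)\in\Sigma$ is a $t$-equilibrium if

$$x\ge ta,\qquad y\ge tb,\qquad x_i=ta_i\ \ \forall i\notin I(y),\qquad y_j=tb_j\ \ \forall j\notin J(x).$$

A fraction $t$ of each population is distributed as it was initially, and everyone else best replies. The initial profile is a 1-equilibrium, and the 0-equilibria are the Nash equilibria. The task is to lower $t$.

The first lemma says that once one side is able to move to a target of this kind, the other side can follow.

**Lemma 1** *Let $(x^\ast,y^\ast)$ be an $s$-equilibrium, and let $x\ge sa$ and $y\ge sb$. If $x^\ast_i=sa_i$ for all $i\notin I(y)$, then $(x,y)\to(x^\ast,y)\to(x^\ast,y^\ast)$.*

**Proof:** For $i\notin I(y)$ we have $x^\ast_i=sa_i\le x_i$. For $j\notin J(x^\ast)$ we have $y^\ast_j=sb_j\le y_j$. □

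For the next three lemmas fix a $t$-equilibrium $(\bar x,\bar y)$. For $0\le s\le t$ and nonempty $I\subseteq R$, $J\subseteq C$, let

$$X_s(I):=\{x\in X: x\ge sa,\ x_i\le\bar x_i\ \ \forall i\notin I\},$$

$$Y_s(J):=\{y\in Y: y\ge sb,\ y_j\le\bar y_j\ \ \forall j\notin J\}.$$

These sets are polytopes. Every $X_s(I)$ contains $\bar x$, and every $Y_s(J)$ contains $\bar y$.

Define a directed graph $\Gamma_s$ whose vertices are the nonempty subsets of $R$ and the nonempty subsets of $C$. It has

- an edge from $I$ to $J$ if $J\subseteq J(x)$ for some $x\in X_s(I)$;
- an edge from $J$ to $I$ if $I\subseteq I(y)$ for some $y\in Y_s(J)$.

Let $\mathcal I_s$ and $\mathcal J_s$ be the families of subsets of $R$ and of $C$ that can be reached in $\Gamma_s$ from the vertex $I(\bar y)$. They contain $I(\bar y)$ and $J(\bar x)$, respectively.

The populations can carry out any walk in $\Gamma_t$ from $I(\bar y)$. In every period one side moves away from $(\bar x,\bar y)$ while the other moves back. This is the step that uses simultaneous revision.

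**Lemma 2** *For every $I\in\mathcal I_t$ there is a $y\ge tb$ with $I\subseteq I(y)$ such that $(\bar x,y)$ is reachable from $(\bar x,\bar y)$. For every $J\in\mathcal J_t$ there is an $x\ge ta$ with $J\subseteq J(x)$ such that $(x,\bar y)$ is reachable from $(\bar x,\bar y)$.*

**Proof:** Use induction on the length of a walk from $I(\bar y)$. For the initial vertex take $y=\bar y$.

Suppose the claim holds for $I$, with profile $(\bar x,y)$, and there is an edge from $I$ to $J$. Choose $x\in X_t(I)$ with $J\subseteq J(x)$. Then $x\ge ta$, and

$$(\bar x,y)\to(x,\bar y).$$

Indeed, if $i\notin I(y)$, then $i\notin I$ and so $x_i\le\bar x_i$. If $j\notin J(\bar x)$, then $\bar y_j=tb_j\le y_j$, because $(\bar x,\bar y)$ is a $t$-equilibrium. The argument for an edge from $J$ to $I$ is symmetric. □

A small reduction in $s$ enlarges the polytopes, but it creates no new edges.

**Lemma 3** *If $t>0$, there is an $s\in[0,t)$ with $\Gamma_s=\Gamma_t$.*

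**Proof:** Since $X_t(I)\subseteq X_s(I)$ and $Y_t(J)\subseteq Y_s(J)$, every edge of $\Gamma_t$ is an edge of $\Gamma_s$.

Suppose an edge from $I$ to $J$ is present in $\Gamma_{s_n}$ along a sequence $s_n\uparrow t$, with witnesses $x^n\in X_{s_n}(I)$. A limit point $x$ of the witnesses lies in $X_t(I)$, and $J\subseteq J(x)$ by (2). Hence the edge is in $\Gamma_t$. The same holds for edges from $J$ to $I$. So each of the finitely many edges absent from $\Gamma_t$ is absent from $\Gamma_s$ for all $s$ close enough to $t$. □

Now define

$$Z_s:=\Big(\bigcup_{I\in\mathcal I_s}X_s(I)\Big)\times\Big(\bigcup_{J\in\mathcal J_s}Y_s(J)\Big).$$

**Lemma 4** *Let $0\le s\le t$.*

*(i) If $(x,y)\in Z_s$, then $I(y)\in\mathcal I_s$, $J(x)\in\mathcal J_s$, and $F_s(x,y)\subseteq Z_s$.*

*(ii) There is a continuous map $r:\Sigma\to Z_s$ that is the identity on $Z_s$.*

*(iii) $Z_s$ contains an $s$-equilibrium.*

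**Proof:** (i) We have $y\in Y_s(J)$ for some $J\in\mathcal J_s$. Hence there is an edge from $J$ to $I(y)$, and $I(y)\in\mathcal I_s$. Let $(x',y')\in F_s(x,y)$. Then $x'\ge sa$, and $x'_i=sa_i\le ta_i\le\bar x_i$ for $i\notin I(y)$. Thus $x'\in X_s(I(y))$. In the same way $J(x)\in\mathcal J_s$ and $y'\in Y_s(J(x))$.

(ii) The set $Z_s$ is a finite union of polytopes, all of which contain $(\bar x,\bar y)$. It is therefore a compact, contractible polyhedron. Such a set is an absolute retract (see McLennan [2018]), and so it is a retract of $\Sigma$.

(iii) The correspondence $F_s\circ r$ has a closed graph and nonempty convex values. By Kakutani's theorem there is a $z\in F_s(r(z))$. By (i), $z\in Z_s$. Hence $r(z)=z$ and $z\in F_s(z)$. □

These lemmas combine to give a path to equilibrium.

**Proposition 1** *In every two-sided game, and in particular in every two-player game, a Nash equilibrium is reachable from every mixed profile.*

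**Proof:** Let $T$ be the set of $t\in[0,1]$ such that some $t$-equilibrium is reachable from $(a,b)$. It contains 1. Let $t^\ast=\inf T$.

First, $t^\ast\in T$. Take $t_n\in T$ with $t_n\to t^\ast$, and reachable $t_n$-equilibria $(x^n,y^n)$. After passing to a subsequence and renumbering, we may assume that they converge to some $(x^\ast,y^\ast)$, and that $I(y^n)=I$ and $J(x^n)=J$ for all $n$. Then $x^\ast\ge t^\ast a$ with equality outside $I$, and $y^\ast\ge t^\ast b$ with equality outside $J$. By (2), $I\subseteq I(y^\ast)$ and $J\subseteq J(x^\ast)$. Hence $(x^\ast,y^\ast)$ is a $t^\ast$-equilibrium. Since $t_1\ge t^\ast$ and $I(y^1)=I$, Lemma 1 shows that it is reachable from $(x^1,y^1)$.

Second, $t^\ast=0$. Suppose not, and let $(\bar x,\bar y)$ be a reachable $t^\ast$-equilibrium. By Lemma 3 there is an $s<t^\ast$ with $\mathcal I_s=\mathcal I_{t^\ast}$. By Lemma 4 there is an $s$-equilibrium $(x',y')$ with $I(y')\in\mathcal I_{t^\ast}$. By Lemma 2 we can reach a profile $(\bar x,y)$ with $y\ge t^\ast b$ and $I(y')\subseteq I(y)$. For $i\notin I(y)$ we then have $x'_i=sa_i$, so $(x',y')$ is reachable by Lemma 1. Thus $s\in T$, a contradiction. □

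A finite population can follow any path. Rounding errors do not accumulate, however long the path is.

**Lemma 5** *Let $\sigma^0\to\dots\to\sigma^L$ be a path with $\sigma^0=\sigma(\omega^0)$. There are states $\omega^1,\dots,\omega^L$ such that each $\omega^k$ rounds $\sigma^k$, and every agent who changes strategy between $\omega^k$ and $\omega^{k+1}$ adopts a best reply to $\sigma^k$.*

**Proof:** Fix $p$. Form a network with nodes $(k,i)$, for $0\le k\le L$ and $i\in S_p$. Draw an arc from $(k,i)$ to $(k+1,i')$ if $i'=i$ or if $i'$ is a best reply to $\sigma^k$.

There is a flow of value $N_p$ from the first layer to the last that passes $N_p\sigma^k_i$ through each node $(k,i)$. To construct it, at step $k$ keep the amount $N_p\sigma^{k+1}_i\le N_p\sigma^k_i$ at each $i$ that is not a best reply, and distribute the remainder among the best replies.

Bound the flow through each node below by $\lfloor N_p\sigma^k_i\rfloor$ and above by $\lceil N_p\sigma^k_i\rceil$. A feasible flow problem with integer value and integer bounds has an integer solution (see Schrijver [2003]). That solution decomposes into $N_p$ routes from the first layer to the last. Exactly $N_p\sigma^0_i$ of them start at $(0,i)$. Assign these routes to the agents who use $i$ at $\omega^0$. □

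The main result follows.

**Proposition 2** *Let $G$ be any two-player game, or more generally any two-sided game. Let $\epsilon>0$ and $0<\mu<1$, and let the population sizes satisfy (1). Then every recurrent class of the ε-best-reply rule contains a state that rounds a Nash equilibrium of $G$. From every initial state, such a state is almost surely visited infinitely often.*

**Proof:** Let $\omega^0$ belong to a recurrent class. Proposition 1 gives a path from $\sigma(\omega^0)$ to an equilibrium. Take the states given by Lemma 5. By (1), each agent who switches at $\omega^k$ adopts an ε-best reply to $\sigma(\omega^k)$. With positive probability exactly these agents are active and make these choices. Hence $\omega^L$ belongs to the class of $\omega^0$. □

Proposition 2 asserts recurrence. At a mixed equilibrium agents keep moving among their best replies, so play need not stay there. If all revision were suspended as soon as every agent used an ε-best reply, the same paths would give almost sure absorption at a state with that property.

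### 3.1 Exact Best Replies

The tolerance ε serves only to let a finite population reproduce the ties along a path. There are two ways to do without it. One is to choose suitable population sizes. The other is to let each agent miss an arbitrarily small share of her opponents.

The second way requires the generic property in Blume [1994, footnote 2]. Call a two-player game *generic* if every pure best reply to a mixed strategy $y$ is the unique best reply to some $y'$ with $\operatorname{supp}y'\subseteq\operatorname{supp}y$, and likewise for the other player.

**Proposition 3** *Let $G$ be a two-player game and let $0<\mu<1$.*

*(i) Suppose payoffs are rational. There is an $N_0$ such that, if both population sizes are multiples of $N_0$, every recurrent class of the rule with $\epsilon=0$ contains a state whose frequencies form an exact Nash equilibrium.*

*(ii) Suppose $G$ is generic, and fix $0<\alpha<1$. Let each active agent adopt an exact best reply to her own sample of $\lfloor\alpha N_q\rfloor$ members of the opposing population $q$, drawn uniformly without replacement. If both populations are large enough, every recurrent class contains a state that rounds a Nash equilibrium.*

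**Proof:** Under either rule there is positive probability that, in one period, all members of each population adopt the same strategy. It therefore suffices to fix one path to equilibrium from each of the finitely many pure profiles, and to show that these paths can be followed.

(i) Given such a path $(x^k,y^k)_{k\le L}$, put $I^k=I(y^k)$ and $J^k=J(x^k)$. Consider all sequences of profiles with the same starting point such that:

- the strategies in $I^k\cup J^k$ are best replies at step $k$;
- no other strategy gains weight between steps $k$ and $k+1$;
- the last profile is supported on $I^L\times J^L$.

Each of these sequences is a path to equilibrium. They form a nonempty polytope defined by rational inequalities, so one of them is rational. Let $N_0$ be a common denominator for the finitely many rational paths so obtained. Then the rounding in Lemma 5 is exact.

(ii) Let $y$ occur on one of the paths, let $i\in I(y)$, and take $y'$ as in the definition of genericity. For every $\lambda\in(0,1)$, $i$ is the unique best reply to $z=(1-\lambda)y+\lambda y'$. Choose $\lambda$ so small that $\alpha z_j<y_j$ for all $j\in\operatorname{supp}y$.

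For large $N_2$ we have $\alpha N_2z_j+1\le N_2y_j-1$ for all these $j$. Every population that rounds $y$ then contains a sample of the required size that rounds $z$. For large $N_2$, $i$ is the unique best reply to this sample. There are finitely many pairs $(y,i)$ to consider, and the other population is treated in the same way. So all switches in Lemma 5 have positive probability. □

## 4 Selection

The construction also restricts which equilibria a recurrent class contains. The equilibria of a finite game form finitely many connected components (Kohlberg and Mertens [1986]). Each has an integer *index* as a set of fixed points of $B$.

I use the standard properties of the index for correspondences from $\Sigma$ to itself with closed graph and nonempty convex values (McLennan [2018]). The index is additive, and the set of all fixed points has index 1. The index of the fixed points in a compact neighborhood is unchanged by a homotopy on that neighborhood that has no fixed points on its boundary relative to $\Sigma$. A strict equilibrium has index 1.

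**Proposition 4** *Let $G$ be two-sided. For every initial profile there is a union $E$ of equilibrium components, with indices summing to 1, such that every point of $E$ is reachable. Under (1), every recurrent class of the ε-best-reply rule contains a rounding of each point of such a set $E$.*

**Proof:** Let $(\bar x,\bar y)$ be a reachable equilibrium. Apply Lemma 4 with $s=t=0$, so that $F_0=B$, and let $E$ be the set of equilibria in $Z_0$. If $(x,y)\in E$, then $I(y)\in\mathcal I_0$, and so $(x,y)$ is reachable by Lemmas 2 and 1.

By (2), each $z\in Z_0$ has a neighborhood on which $B(z')\subseteq B(z)\subseteq Z_0$. Hence there is an open set $O\supseteq Z_0$ with $B(O)\subseteq Z_0$. All equilibria in $O$ lie in the closed set $Z_0$. So $E$ is both open and closed in the set of equilibria, and it is a union of components.

The retraction $r$ is the identity on $E$. We can therefore choose a compact neighborhood $W$ of $E$ such that, for each $z\in W$, the segment from $z$ to $r(z)$ lies in $O$. On $W$ consider the homotopy

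$$z\mapsto B\big((1-\lambda)z+\lambda r(z)\big),\qquad 0\le\lambda\le1.$$

Its values lie in $Z_0$, where $r$ is the identity. For each $\lambda$ its set of fixed points is therefore exactly $E$. Thus $E$ has the same index under $B$ as under $B\circ r$. But $E$ is the set of all fixed points of $B\circ r$ on $\Sigma$, so this index is 1.

The last assertion follows from Lemma 5, as in the proof of Proposition 2. □

In particular $E$ includes a component of positive index. Any component of nonzero index contains a strategically stable set (see Demichelis and Ritzberger [2003]). So the simple rule visits an entire stable set, up to rounding.

Now add mistakes, as in Kandori, Mailath and Rob [1993] and Young [1993]. Consider any family of chains on the same states whose transition probabilities converge to those of the ε-best-reply rule. Given a limit of their stationary distributions, call the states in its support *stochastically stable*.

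**Corollary 1** *Let $G$ be two-sided and let (1) hold. The ε-best-reply rule has at most as many recurrent classes as $G$ has components of positive index. For every specification of mistakes as above, the stochastically stable states include a rounding of each point of some component of positive index.*

**Proof:** Suppose $\omega$ and $\omega'$ round the same equilibrium. Every strategy used at $\omega'$ is then an ε-best reply at $\omega$, so $\omega'$ follows $\omega$ with positive probability. Hence Proposition 4 assigns disjoint sets $E$ to distinct classes. For the second claim, a limit of stationary distributions is stationary for the unperturbed chain, so its support is a union of recurrent classes. □

I now return to minimal curb sets. Part (b) of the next result extends Blume's Proposition 2 by removing the bound on the second player's strategies. Part (a) places no bound on either player.

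**Proposition 5** *Let $G$ be a two-player game. Suppose that either*

*(a) every component of positive index contains an equilibrium at which some curb strategy is a best reply, or*

*(b) one player has at most three strategies.*

*Then there is an $\bar\epsilon>0$ such that, if $0<\epsilon<\bar\epsilon$ and (1) holds, the ε-best-reply rule is almost surely absorbed, from every initial state, in the states supported on one minimal curb set.*

**Proof:** By compactness, for small ε all ε-best replies to profiles supported on a curb set belong to that set. The process then cannot leave the states supported on it.

Suppose a strategy of a minimal curb set $Q$, say the row $i$, is a best reply at $(x,y)$. For $j\in J(\delta_i)$ we have $(x,y)\to(\delta_i,y)\to(\delta_i,\delta_j)$, and $(i,j)\in Q$. By Lemma 5 it therefore suffices to show that from every profile one can reach a profile at which a curb strategy is a best reply. Under (a) this follows from Proposition 4.

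Assume (b), with at most three rows. Suppose that no such profile is reachable from some initial profile. Let $(x^\ast,y^\ast)$ be an equilibrium reachable from it.

We may assume that $I(y^\ast)$ has at least two elements. For if $I(y^\ast)=\{i\}$, then $x^\ast=\delta_i$, and $(\delta_i,y)$ is reachable for every $y\in\Delta(J(\delta_i))$. The set $\{i\}\times J(\delta_i)$ is not curb, since $i$ is not a curb strategy. So another row is a best reply to some such $y$. Replace $y^\ast$ by the first point on the segment from $y^\ast$ to $y$ at which another row is a best reply. Row $i$ is still a best reply there.

Some row is a curb strategy, and it is not in $I(y^\ast)$. We can thus number the rows so that $I(y^\ast)=\{1,2\}$ and row 3 is the only curb row. Let $D$ be the set of columns that are best replies to mixtures of rows 1 and 2. For $j\in D$ choose such a mixture $x^j$ with $j\in J(x^j)$. For any $j,j'\in D$ and any $y\in\Delta(\{j,j'\})$,

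$$(x^\ast,y^\ast)\to(x^j,y^\ast)\to(x^{j'},\delta_j)\to(x^{j'},y).$$

Hence row 3 is not a best reply to any mixture of at most two columns in $D$.

The set $\{1,2\}\times D$ contains no curb row, so it is not curb. Row 3 is therefore a best reply to some $y^0\in\Delta(D)$. Maximize $u_1(3,y)-u_1(1,y)$ over those $y\in\Delta(D)$ at which $u_1(1,y)-u_1(2,y)$ has the same value as at $y^0$. Row 3 is a best reply to every maximizer. The feasible set is a simplex cut by one linear equation, so some maximizer uses at most two columns. This is a contradiction. □

Every minimal curb set supports an equilibrium. Hence (a) holds whenever the equilibrium set is connected, which covers all games with a unique equilibrium and all zero-sum games. For strict equilibria one obtains convergence to a point.

**Corollary 2** *Let $G$ be a two-sided game in which every component of positive index is a strict equilibrium. For small $\epsilon>0$ and populations satisfying (1), the ε-best-reply rule is almost surely absorbed at a strict equilibrium, from every initial state.*

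**Proof:** By Proposition 4 every recurrent class contains the state at which all agents play some strict equilibrium. For small ε that state is absorbing. □

The corollary applies to any two-player game whose only equilibrium is strict. One instance is the $4\times4$ game in Blume [1994, Section 5], in which best replies without inertia have two recurrent cycles. It also applies to any two-player game with two strict equilibria and one further component, since that component has index $-1$.

## 5 Examples

In both examples players are paid for forecasting, by the quadratic scoring rule of Brier [1950].

Fix a finite set $\Lambda$ of *labels* and an integer $K$. Each player's pure strategies are the *forecasts* $q\in\Delta(\Lambda)$ whose coordinates are multiples of $1/K$. Each forecast of each player carries a label, assigned by a rule specified below. Against an opponent whose strategy has label $j$, the forecast $q$ earns $1-\frac12\|q-\delta_j\|_2^2$. Payoffs are averaged over opponents.

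Let $\nu$ be the average distribution of labels among a player's opponents. Her expected payoff is $-\frac12\|q-\nu\|_2^2$ plus a term that does not depend on $q$. We can therefore fix $K$ large, and then $\bar\epsilon>0$ small, so that every $2\bar\epsilon$-best reply $q$ satisfies

$$|q(H)-\nu(H)|\le0.001\ \ \forall H\subseteq\Lambda,\qquad\text{and}\qquad q=\delta_j\ \text{ if }\ \nu=\delta_j. \tag{3}$$

In any game whose payoffs are within $\bar\epsilon/2$ of these, all $\bar\epsilon$-best replies satisfy (3). The proofs below use only (3), so each applies to an open set of games.

### 5.1 Three Players

**Proposition 6** *There are an open set of three-player games and an $\bar\epsilon>0$ with the following properties. Each game has a unique Nash equilibrium, and it is strict. For every $\epsilon\le\bar\epsilon$ and all population sizes, there is an initial state from which no agent ever uses an equilibrium strategy under the ε-best-reply rule.*

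**Proof:** Let $P=\mathbb Z_3$ and $\Lambda=\mathbb Z_{12}\cup\{e\}$. Call player $f \bmod 3$ the *keeper* of $f\in\mathbb Z_{12}$. Say that a forecast $q$ has *front* $f$ if

$$q(e)<0.005,\qquad q(\{f-2,f-1,f,f+1\})\ge0.95,$$

$$q(\{f-1,f\})\ge0.4,\qquad q(f+1)<0.05\le q(f).$$

A forecast has at most one front. Suppose $f$ and $f'$ are both fronts. The weight outside $\{f-2,f-1,f\}$ is less than $0.1$, so $\{f'-1,f'\}$ meets this set. Together with the symmetric statement this gives $f'\in\{f-1,f,f+1\}$. The last condition in the definition excludes $f'=f\pm1$.

Labels are assigned as follows.

- A forecast without a front has label $e$.
- A forecast with front $f$ has label $f+1$ if it belongs to the keeper of $f$ and $q(\{f,f+1\})\ge0.99$.
- Every other forecast with front $f$ has label $f$.

*The equilibrium.* Suppose some label in $\mathbb Z_{12}$ is used in an equilibrium. If a player uses a forecast with front $f$, then by (3) each of her opponents puts weight at least $0.898$ on the labels $f-2,\dots,f+1$. Any two players have a common opponent. Hence any two fronts in use are within cyclic distance 3, and the labels of $\mathbb Z_{12}$ in use lie in an arc of eight elements. So we can fix a label $f$ that is used while $f-1$ and $f-2$ are not.

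A forecast in use with label $f$ has front $f$, since front $f-1$ would require $q(f-1)\ge0.05$. Its owner thus faces $\nu(\{f,f+1\})\ge0.949$ and $\nu(f+1)<0.051$. It follows that both her opponents put more than $0.79$ on label $f$. The same argument applied to one of them shows that she does too.

Every forecast in use therefore has $q(f)>0.78$. Its front, if it has one, is $f$ or $f+1$, and its label is not $f+2$. So only the labels $f$, $f+1$ and $e$ are used.

The keeper of $f$ uses a forecast $q$ with label $f$, and hence with front $f$. We have $q(e)<0.005$, and $q$ gives at most $0.001$ to the unused labels. Thus $q(\{f,f+1\})>0.99$, and the label of $q$ is $f+1$. This is a contradiction.

Consequently only label $e$ is used in equilibrium. The forecast $\delta_e$ has label $e$. By (3), $(\delta_e,\delta_e,\delta_e)$ is the unique equilibrium, and it is strict.

*The dynamic.* Say that a state is in *phase* $f$ if:

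- no agent has label $e$;
- the keeper of $f$ has a share of at least $0.97$ on the labels $\{f-1,f,f+1\}$;
- each other population has a share of at least $0.97$ on $\{f,f+1\}$.

The state in which everyone uses $\delta_0$ is in phase 0. I show that every successor of a state in some phase is again in some phase.

Phases $f$ and $f+6$ are incompatible. We can thus choose $f$ so that the state is in phase $f$ but not in phase $f+1$. Every ε-best reply $q$ satisfies

$$q(e)\le0.001,\qquad q(\{f-1,f,f+1\})\ge0.969,\qquad q(\{f,f+1\})\ge0.484.$$

It has front $f$ if $q(f+1)<0.05$, and front $f+1$ otherwise. Its label is therefore $f$, $f+1$ or $f+2$.

Suppose the label is $f+2$. Then $q$ belongs to the keeper of $f+1$, and both opposing populations have a share of at least $0.978$ on $\{f+1,f+2\}$. The keeper of $f+1$ is not the keeper of $f$, so her population has at least $0.97$ on $\{f,f+1\}$. The state would then be in phase $f+1$, contrary to the choice of $f$.

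Hence all active agents adopt the labels $f$ or $f+1$, and the next state is in phase $f$. Label $e$ never appears. □

### 5.2 Minimal Curb Sets

The last example uses Blume's model of mistakes. In each period every agent, independently and with probability $\eta$, plays a strategy drawn from a fixed distribution with full support in place of the one she has adopted. Active agents respond to actual play. Stochastic stability refers to the limit $\eta\to0$.

**Proposition 7** *There are an open set of two-player games and an $\bar\epsilon>0$ with the following properties. In each game the only minimal curb set is a strict equilibrium. For every $\epsilon\le\bar\epsilon$ and all population sizes, the ε-best-reply rule has a recurrent class in which no curb strategy is used. If $N_1=N_2=N\ge1000$, this class is exactly the set of stochastically stable states.*

**Proof:** Let $\Lambda=\mathbb Z_7\cup\{e\}$. For both players, the label of $q$ is

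- $e$, if $q=\delta_e$ or if $q(j)\ge0.1$ for all $j\in\mathbb Z_7$;
- $j+1$, if $q(j)\ge0.98$ for some $j\in\mathbb Z_7$;
- $0$, otherwise.

*The minimal curb set.* By (3), $(\delta_e,\delta_e)$ is a strict equilibrium, and every curb set that has a strategy with label $e$ contains it. Suppose a curb set has a strategy with label $j\in\mathbb Z_7$. Then it has the other player's $\delta_j$, whose label is $j+1$, and so on. Since 7 is odd, it has all seven labels for both players. A best reply to their uniform mixture has label $e$. Hence every curb set contains $(\delta_e,\delta_e)$.

*Label $e$ need not appear.* Let $\omega_0$ be the state in which all row agents use $\delta_0$ and all column agents use $\delta_6$. Start at $\omega_0$, and suppose that in each period a share of at most $0.009$ of each population makes mistakes. I claim that label $e$ is never adopted.

Each newly adopted forecast is within $0.01$, in every coordinate, of the distribution of labels held by the opposing population. Call a population *concentrated on* $j$ if a share of at least $0.97$ holds label $j$. A label $j+1\ne0$ can then be adopted only when the opposing population is concentrated on $j$. Both populations are concentrated at $\omega_0$.

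Suppose $e$ has not appeared by date $n$. Let $m\le n$ be the last date at which the row population is concentrated, say on $i$. Between dates $m$ and $n$, column agents adopt only the labels $0$ and $i+1$. During this time the column population can thus be concentrated only on $0$, on $i+1$, or on the label $i'$, if any, on which it was concentrated at date $m$. So between dates $m$ and $n$, row agents adopt only the labels $0$, $1$, $i+2$ and $i'+1$.

At date $n$, then, a share of at least $0.97$ of the row population holds one of these labels or the label $i$. These are at most five labels, so some label in $\mathbb Z_7$ has a share of at most $0.03$. Every forecast that a column agent can adopt gives that label at most $0.04$, and gives $e$ at most $0.01$. Its label is therefore not $e$. The same holds with the populations interchanged, and the claim follows by induction.

*The recurrent classes.* Let $\omega_e$ be the absorbing state in which everyone uses $\delta_e$. From any state, let one population adopt a common strategy, and then let the two populations best reply in turn, each as a whole. If the common strategy has label $e$, this leads to $\omega_e$. Otherwise the label advances by one with each move, and because 7 is odd the process passes through $\omega_0$.

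By the claim, $\omega_e$ cannot be reached from $\omega_0$ without mistakes. So there are exactly two recurrent classes, $\{\omega_e\}$ and a class $\Omega_0$ containing $\omega_0$. Label $e$ does not occur in $\Omega_0$.

*Stochastic stability.* At $\omega_e$, let $\lceil0.002N\rceil\le0.003N$ row agents play $\delta_6$ by mistake. A best reply of the column agents has $0.996\le q(e)\le0.999$, so its label is 0. If they all adopt it, best replies in turn lead to $\omega_0$ without further mistakes. By the claim, a passage from $\Omega_0$ to $\omega_e$ takes more than $0.009N$ mistakes. Such a passage is possible, since all agents may play $\delta_e$ by mistake.

The perturbed chain thus has a single recurrent class, which contains $\Omega_0$ and $\omega_e$ and is aperiodic because of inertia. Apply Young's [1993, Theorem 4] characterization to the chain on that class. When the unperturbed chain has two recurrent classes, it selects the one that can be reached from the other with fewer mistakes. This is $\Omega_0$. □

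## 6 Conclusion

In two-player games with large populations, inertia and almost best replies do not guarantee convergence to minimal curb sets. They do guarantee that play keeps returning to an equilibrium component of positive index. With three mutually interacting players, even this fails.

The proof uses two features of the rule: both populations can revise in the same period, and agents can move between best replies. I make no claim for rules that lack either feature, nor about waiting times or the share of time spent near a mixed equilibrium. Proposition 2 covers all bipartite interaction networks, and Proposition 6 rules out the triangle. Whether every odd cycle admits a counterexample remains open.
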